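# The oracle complexity of primal-dual solutions of convex programs with $m$ linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study smooth convex programs over a compact convex set with $m$ linear inequality constraints. The goal is an approximate primal-dual solution in the sense of Lan and Monteiro, in which no slack constraint may carry a multiplier. Let $a\ge 12$ be the inverse relative feasibility tolerance, and let $b$ and $c$ measure the multiplier norm and the curvature of the objective against the stationarity tolerance. We prove that deterministic methods need
$$\sqrt c+\min\{m,\ (ma^2)^{1/3},\ a+\sqrt{ab}\}$$
gradient evaluations and matrix-vector products, up to a constant factor. This many also suffice, up to a polylogarithmic factor, when other computations are not counted. The perturbed quadratic penalty method attains $\sqrt c+a+\sqrt{ab}$ up to a logarithm. It is therefore nearly optimal when $m$ is large, and otherwise it can be improved by the amount that the formula indicates.

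**Keywords:** Convex programming, penalty method, oracle complexity, lower bound, complementary slackness

**AMS subject classification:** 90C25, 90C60, 90C05, 68Q25

## 1 Introduction

We consider the convex programming (CP) problem
$$f^*:=\min\{f(x): Ax\le h,\ x\in X\},\tag{1}$$
where $X\subset\mathbf R^n$ is compact and convex, $f$ is convex with Lipschitz continuous gradient, and $A$ has $m$ rows.

Lan and Monteiro [6] analyzed first-order penalty methods for a conic generalization of (1). For problem (1), their primal-dual criterion asks for a point and a multiplier with three properties. The constraint violation is at most $\epsilon_p$, the Lagrangian is stationary to within $\epsilon_d$, and every slack constraint has multiplier zero. In the language of resource allocation, every priced resource is used up and the total overuse is small.

Let $D$, $L_A$, $L_f$ and $\Lambda$ bound, respectively, the diameter of $X$, the norm of $A$, the Lipschitz constant of $\nabla f$ and the norm of some Lagrange multiplier. Define
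$$a:=\frac{L_AD}{\epsilon_p},\qquad b:=\frac{L_A\Lambda}{\epsilon_d},\qquad c:=\frac{L_fD}{\epsilon_d}.\tag{2}$$
The best bound of [6] in these parameters is $\sqrt c+a+\sqrt{ab}$, times a logarithm.

Later work has concentrated on a single tolerance $\epsilon$. Lu and Zhou [7] obtained $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ iterations for conic programs, under a criterion that allows multipliers on slightly slack constraints. Sujanani, Ghadimi and Wolkowicz [12] obtained $\mathcal O(\epsilon^{-1})$ for linearly constrained composite problems. The constructions of Nemirovski [8] and of Ouyang and Xu [10] give lower bounds of order $\sqrt c+\min\{m,a\}$. None of these results determines the complexity when $b$ and $m$ are both much larger than $a$.

We show that, for $a\ge12$, the deterministic oracle complexity is
$$N^*:=\sqrt c+\min\{m,\ (ma^2)^{1/3},\ a+\sqrt{ab}\},\tag{3}$$
up to a factor $\mathcal O(\log^{5/3}(a+b+c))$. For example, take a linear objective, constant $a$, and $b=m$. The penalty bound is then about $m^{1/2}$, the lower bounds just cited are constant, and the answer is about $m^{1/3}$. Thus the number of constraints can govern the complexity even when it is far larger than the number of oracle calls.

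We use the oracle model of [10], which counts gradients and products with $A$ and $A^T$. Our method solves proximal subproblems over $X$ that involve the rows of $A$ it has read. Its gain is in oracle calls, and we claim no gain in the number of plain projections onto $X$.

Both bounds build on earlier ideas. The lower bound starts from the resisting oracle of [8]. We use the observation, familiar from compressed sensing [3], that a subspace of small codimension nearly contains a coordinate vector. The barrier argument of Batson, Spielman and Srivastava [1] lets us choose many such vectors with a sharp spectral bound.

The method combines an augmented Lagrangian term [11] with accelerated steps and dual averaging [9, 13]. Its special treatment of badly behaved rows resembles the width reduction of Christiano et al. [2]. The exponent $2/3$ also occurs for matrix games, in the lower bound of Kornowski and Shamir [5] and the upper bound of Karmarkar, O'Carroll and Sidford [4]. Those results concern the duality gap of a game and involve no complementarity condition.

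Section 2 describes the problem class and states the main theorem. Section 3 constructs the resisting oracle, and Section 4 derives the lower bounds. Section 5 presents and analyzes the method. One technical lemma is proved in the Appendix.

### 1.1 Notation and terminology

Vector norms are Euclidean and matrix norms are spectral. We write $e_i$ for the coordinate vectors, $\mathbf 1$ for a vector of ones, and $[v]^\pm:=\max\{\pm v,0\}$ componentwise. The normal cone of $X$ at $x$ is $\mathcal N_X(x)$, and $\mathcal B(t)$ is the closed ball of radius $t$ about the origin. Logarithms are to base 2, and constants hidden in $\mathcal O(\cdot)$ are absolute.

## 2 Problem of interest

Let $r(x):=Ax-h$. We consider all instances of (1), with $n$ arbitrary, that satisfy the following conditions.

**Assumption 1**

*A.1) $X$ is compact and convex, with diameter at most $D$;*

*A.2) $f$ is convex with $L_f$-Lipschitz gradient on $X$, and $A\in\mathbf R^{m\times n}$ satisfies $\|A\|\le L_A$;*

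*A.3) problem (1) is feasible, and some $\lambda^*\ge0$ with $\|\lambda^*\|\le\Lambda$ satisfies $f(x)+\langle\lambda^*,r(x)\rangle\ge f^*$ for all $x\in X$.*

The first part of the next definition is Definition 2 of [6] for the nonnegative orthant, with the sign of the multiplier reversed.

**Definition 1** *A pair $(\tilde x,\tilde\lambda)\in X\times\mathbf R^m_+$ is an $(\epsilon_p,\epsilon_d)$-primal-dual solution of (1) if*
$$\|[r(\tilde x)]^+\|\le\epsilon_p,\qquad\langle\tilde\lambda,[r(\tilde x)]^-\rangle=0,\tag{4}$$
$$\nabla f(\tilde x)+A^T\tilde\lambda\in-\mathcal N_X(\tilde x)+\mathcal B(\epsilon_d).\tag{5}$$
*It is a weak solution if these conditions hold with the equation in (4) relaxed to $\langle\tilde\lambda,[r(\tilde x)]^-\rangle\le\epsilon_dD$.*

A method is given $X$, $h$, the bounds in Assumption 1 and the tolerances. It learns about $f$ and $A$ through the oracle
$$(x,y)\in X\times\mathbf R^m\ \mapsto\ (f(x),\nabla f(x),Ax,A^Ty).$$
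All other computations are free. In particular, reading one row of $A$ costs one call.

**Definition 2** *The complexity $\mathcal C(m,a,b,c)$ is the least $T$ such that some deterministic method finds an $(\epsilon_p,\epsilon_d)$-primal-dual solution of every instance satisfying Assumption 1 within $T$ oracle calls.*

By rescaling $x$, $r$ and $f$, we may give $D$, $L_A$ and $\epsilon_d$ any positive values without changing (2) or either notion of solution. This justifies the notation.

**Theorem 1** *There are absolute constants $C_1,C_2>0$ such that, for all $m\ge1$, $a\ge12$ and $b,c\ge0$,*
$$C_1N^*-2\ \le\ \mathcal C(m,a,b,c)\ \le\ C_2N^*\log^{5/3}(a+b+c),$$
*where $N^*$ is defined in (3). The lower bound also holds for deterministic methods that only have to find a weak solution.*

For large $m$, the upper bound comes from the following known result.

**Proposition 2** ([6, Theorem 28], with $t=\Lambda$) *If $a\ge12$, the quadratic penalty method applied to a quadratic perturbation of (1) finds an $(\epsilon_p,\epsilon_d)$-primal-dual solution in $\mathcal O(T\log T)$ oracle calls, where $T:=\sqrt c+a+\sqrt{ab}$.*

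## 3 Technical results

A classical resisting oracle hides a chain of orthonormal vectors by choosing each one orthogonal to all earlier queries. The complementarity condition in (4) depends on the coordinate system, so we also need the chain to stay close to coordinate vectors. The first subsection shows that this is possible, and the second builds the oracle.

### 3.1 Nearly coordinate vectors

The proof of the following lemma is given in the Appendix.

**Lemma 3** *Let $n\ge17k$, and consider the following game with $k$ rounds. In round $j$, an opponent presents a subspace $V_j\subset\mathbf R^n$ of dimension at most $3k$ that contains $V_{j-1}$ and $u_1,\dots,u_{j-1}$, where $V_0:=\{0\}$. We reply with a unit vector $u_j\perp V_j$ and an index $i_j$ not used before. Then we can play so that $U:=[u_1,\dots,u_k]$ and $E:=[e_{i_1},\dots,e_{i_k}]$ satisfy*
$$\|U-E\|\le\omega:=8\sqrt{k/n}.\tag{6}$$

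A simple averaging argument gives a bound of this order for each single column. The lemma gives it for the whole matrix, and this is what produces the sharp exponent of $m$.

### 3.2 The resisting oracle

Given orthonormal vectors $u_1,\dots,u_k\in\mathbf R^n$, define
$$B:=I-\sum_{j=1}^{k-1}u_{j+1}u_j^T,\qquad P:=UU^T,\qquad\beta:=\frac1{2\sqrt k},\qquad x^*:=\beta U\mathbf 1.$$
The matrix $I-B$ has norm at most one, and its $k$-th power vanishes. It maps the range of $P$ into itself and is zero on the orthogonal complement. Hence
$$\|B\|\le2,\qquad\|B^{-1}\|\le k,\qquad PB=BP,\qquad(I-P)B=I-P.\tag{7}$$
Direct computation also gives
$$\|x^*\|=1/2,\qquad Bx^*=\beta u_1,\qquad B^Tu_1=u_1,\qquad B^TU\mathbf 1=u_k.\tag{8}$$

**Lemma 4** *Let $k\ge2$ and $n\ge17k$. Consider a deterministic procedure that is told $u_1$ and submits at most $k-2$ pairs $(x_t,y_t)\in\mathbf R^n\times\mathbf R^n$. After each pair it receives $Bx_t$, $B^Ty_t$ and $B^TBx_t$, and at the end it outputs $\tilde x\in\mathbf R^n$. Then there are orthonormal vectors $u_1,\dots,u_k$, all orthogonal to $\mathbf 1$, and distinct indices $i_1,\dots,i_k$ such that (6) holds and $w:=B(\tilde x-x^*)$ satisfies*
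$$\langle U\mathbf 1,w\rangle=-\beta,\qquad\|w\|\ge\frac1{2k}.\tag{9}$$

*Proof.* We may assume that exactly $k-2$ pairs are submitted. Put $(x_{k-1},y_{k-1}):=(\tilde x,0)$, and play the game of Lemma 3 with
$$V_j:=\operatorname{span}\big(\{\mathbf 1\}\cup\{u_t,x_t,y_t:t<j\}\big).$$
Thus $u_1$ is fixed at the start, and $u_{t+1}$ is chosen just after the $t$-th pair is submitted.

Every $u_j$ with $j>t$ is orthogonal to $x_t$ and $y_t$. Hence $Bx_t$ and $B^Ty_t$ are determined by $u_1,\dots,u_{t+1}$. The vector $Bx_t$ is orthogonal to $u_j$ for $j>t+1$, so $B^TBx_t$ is determined by them as well. The answers can therefore be given online, and they agree with the final matrix $B$.

Since $u_k\perp\tilde x$, relation (8) gives $\langle U\mathbf 1,w\rangle=\langle u_k,\tilde x-x^*\rangle=-\beta$. The second part of (9) follows because $\|U\mathbf 1\|=\sqrt k$. ∎

## 4 Lower complexity bounds

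This section proves the lower bound of Theorem 1. Subsection 4.1 contains the main construction, and Subsection 4.2 combines it with two classical ones. Throughout the section we normalize
$$D=2,\qquad L_A=3,\qquad\epsilon_d=1,$$
so that $\epsilon_p=6/a$, $\Lambda=b/3$ and $L_f=c/2$.

### 4.1 A hard linear program over a ball

For $\theta\ge0$ and $2n\le m$, consider the problem
$$\min\{-\theta\langle\mathbf 1,x\rangle:\ Bx\le\beta u_1,\ -Bx\le-\beta u_1,\ \|x\|\le1\},\tag{10}$$
padded with $m-2n$ constraints $0\le0$. Its constraint matrix has norm at most $2\sqrt2<3$, and its only feasible point is $x^*$.

Suppose that all $u_j$ are orthogonal to $\mathbf 1$. Then $B^T\mathbf 1=\mathbf 1$, and the Lagrangian with $\lambda^*:=(\theta\mathbf 1,0,0)$ vanishes identically. Thus $\lambda^*$ is a Lagrange multiplier, of norm $\theta\sqrt n$.

**Theorem 5** *Let $a\ge12$, and suppose that the integers $k\ge2$ and $n$ satisfy*
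$$\max\{17k,\ 384^2k^3/a^2\}\le n\le m/2,\qquad36\sqrt{kn}\le b.\tag{11}$$
*Then every deterministic method that makes at most $k-2$ oracle calls fails to find a weak solution of some instance (10) satisfying Assumption 1.*

*Proof.* Take $\theta:=12\sqrt k$, so that $\theta\sqrt n\le\Lambda$. Each oracle call for (10) can be simulated by one query of Lemma 4. Let $u_1,\dots,u_k$ be given by that lemma. The assumptions imply
$$\epsilon_p\le1/2,\qquad\omega k\epsilon_p=\frac{48k^{3/2}}{a\sqrt n}\le\frac18.\tag{12}$$

Suppose that the output $(\tilde x,\tilde\lambda)$ is a weak solution. Its residual is $r(\tilde x)=(w,-w,0)$, so $\|w\|\le\epsilon_p$. Let $\lambda'$ and $\lambda''$ be the first two blocks of $\tilde\lambda$, and put $y:=\lambda'-\lambda''$. For each $i$,
$$y_iw_i\ge-\lambda_i'[w_i]^--\lambda''_i[-w_i]^-.$$
Sum this over $i_1,\dots,i_k$, and let $Q:=EE^T$ be the corresponding coordinate projector. The relaxed complementarity condition gives
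$$\langle y,Qw\rangle\ge-\epsilon_dD=-2.\tag{13}$$

Put $z:=y-\theta\mathbf 1$. By (5), there are $\zeta\in\mathcal B(1)$ and $\mu\ge0$, with $\mu=0$ unless $\|\tilde x\|=1$, such that
$$B^Tz=\zeta-\mu\tilde x.$$
In particular, $\|z\|\le k(1+\mu)$ by (7). We now bound the three terms in
$$\langle y,Qw\rangle=\theta\langle Q\mathbf 1,w\rangle+\langle z,Pw\rangle+\langle z,(Q-P)w\rangle.$$

For the first term, we have $Q\mathbf 1=E\mathbf 1$. Relations (6), (9) and (12) give
$$\theta\langle Q\mathbf 1,w\rangle\le\theta\big(-\beta+\omega\sqrt k\,\epsilon_p\big)\le-\frac{3\theta}{8\sqrt k}=-\frac92.$$

For the second term, (7) gives $(I-P)\tilde x=(I-P)w$, a vector of norm at most $1/2$. Hence $\|P\tilde x\|^2\ge3/4$ whenever $\mu>0$. Using $PB=BP$ and $\|x^*\|=1/2$, we obtain
$$\langle z,Pw\rangle=\langle\zeta-\mu\tilde x,\ P\tilde x-x^*\rangle\le\frac32-\mu\Big(\|P\tilde x\|^2-\frac12\Big)\le\frac32-\frac\mu4.$$

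For the third term, $\|Q-P\|=\|EE^T-UU^T\|\le2\omega$, and therefore
$$\langle z,(Q-P)w\rangle\le2\omega k\epsilon_p(1+\mu)\le\frac{1+\mu}4.$$

Adding the three bounds yields $\langle y,Qw\rangle\le-11/4$, which contradicts (13). ∎

The objective of (10) and the multiplier $\lambda^*$ do not depend on the hidden vectors, so both may be disclosed to the method. Moreover, $(x,\lambda^*)$ satisfies (5) for every $x\in X$. Any difficulty beyond reaching feasibility is thus caused by complementarity.

### 4.2 The general lower bound

The next two bounds are known in substance [8, 10]. We derive them from Lemma 4 for completeness.

**Proposition 6** *Let $k\ge2$. No deterministic method finds a weak solution of every instance within $k-2$ calls if either*

*a) $34k\le m$ and $12k<a$, or*

*b) $128k^2<c$.*

*Proof.* Take $n=17k$. In case a), use (10) with $\theta=0$. By (9), the output has violation at least $1/(2k)>\epsilon_p$.

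In case b), let $X$ be the unit ball, $A=0$, $h=0$ and $f(x):=(L_f/8)\|Bx-\beta u_1\|^2$. By (7) and (8), the gradient is $L_f$-Lipschitz and the oracle can be simulated by the queries of Lemma 4. Relation (9) gives $f(\tilde x)\ge L_f/(32k^2)>2$. On the other hand, (5) would imply $f(\tilde x)\le\langle\nabla f(\tilde x),\tilde x-x^*\rangle\le2$. ∎

**Corollary 7** *The lower bound of Theorem 1 holds, also for weak solutions.*

*Proof.* Let $n$ be the least integer satisfying the first inequality of (11). The rest of (11) then holds whenever $k$ is at most a small absolute multiple of
$$\min\{m,\ (ma^2)^{1/3},\ b,\ \sqrt{ab}\}.$$
If $b\ge a$, this quantity is at least half of the minimum in (3), and we apply Theorem 5. If $b<a$, the minimum in (3) is at most $2\min\{m,a\}$, and we apply Proposition 6(a). Proposition 6(b) supplies the term $\sqrt c$. ∎

## 5 A penalty method that reads selected rows

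This section attains the terms $m$ and $(ma^2)^{1/3}$ in (3). Subsection 5.1 introduces a perturbed problem and a gap measure for it. Subsection 5.2 gives a procedure that halves the gap, and Subsection 5.3 turns a small gap into a primal-dual solution. We now normalize
$$D=L_A=\epsilon_d=1,$$
so that $\epsilon_p=1/a$, $\Lambda=b$ and $L_f=c$. We assume that $a\ge1$.

### 5.1 The perturbed problem

Let $x^*$ be an optimal solution of (1). Assumption 1 implies that, for all $x\in X$,
$$\|[r(x)]^+\|\le\|A(x-x^*)\|\le1,\qquad f(x)\ge f^*-b.\tag{14}$$
Linearize $f$ at any point of $X$, and let $x_0$ minimize the linearization over $X$. Then $f(x_0)\le\min_Xf+c/2$. Put
$$\delta:=\frac1{4a\sqrt m},\qquad\Omega:=\frac{2(b+1)}\delta.$$

We add an artificial variable $s$ to obtain a feasible starting point. For $v=(x,s)\in Z:=X\times[0,1]$, define
$$F(v):=f(x)+\Omega s+\tfrac14\big(\|x-x_0\|^2+s^2\big),\qquad q(v):=r(x)-s[r(x_0)]^+,$$
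and let $d(\lambda):=\min_{v\in Z}\{F(v)+\langle\lambda,q(v)\rangle\}$. The function $F$ is strongly convex with modulus $1/2$ and has $(c+1)$-Lipschitz gradient. The diameter of $Z$ and the norm of the linear part of $q$ are both at most $\sqrt2$.

**Definition 3** *Let $\ell\le u$ and $\eta>0$. We call $(v,\lambda)\in Z\times\mathbf R^m_+$ an $(\ell,u,\eta)$-pair if*
$$q(v)\le u\mathbf 1,\qquad F(v)+\sum_{i=1}^m\lambda_i\max\{q_i(v),\ell\}\le d(\lambda)+\eta.$$

The second condition can be rewritten as
$$\big[F(v)+\langle\lambda,q(v)\rangle-d(\lambda)\big]+\sum_i\lambda_i[\ell-q_i(v)]^+\le\eta.\tag{15}$$
Both terms on the left are nonnegative. Thus $v$ nearly minimizes the Lagrangian, and rows whose residuals lie well below $\ell$ carry little multiplier mass.

### 5.2 Halving the gap

Fix an $(\ell,u,\eta)$-pair $(v_0,\lambda)$ and parameters $\Delta,N>0$. We will halve $\eta$ at the price of widening $[\ell,u]$ by $\Delta$ on each side. Put
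$$\kappa:=\eta/N,\qquad\rho:=2\kappa/\Delta^2.$$

Each row has two penalty functions. The smooth penalty $g_i$ is defined by
$$g_i(\ell)=\lambda_i\ell,\qquad g_i'(t)=\big[\lambda_i+\rho[t-u]^+-\rho[\ell-t]^+\big]^+.$$
The nonsmooth penalty, used once the row has been read, is
$$\hat g_i(t):=\begin{cases}\kappa+\lambda_i\max\{t,\ell-\Delta\},&t\le u+\Delta,\\+\infty,&t>u+\Delta.\end{cases}$$
Both are convex and nondecreasing, and $g_i'$ is $\rho$-Lipschitz.

**Lemma 8** *The following statements hold:*

*a) $\lambda_it\le g_i(t)\le\hat g_i(t)$ and $\hat g_i(t)\ge\kappa+\lambda_it$ for all $t$;*

*b) if $t\le u$, then $g_i(t)\le\lambda_i\max\{t,\ell\}$ and $\hat g_i(t)\le\kappa+\lambda_i\max\{t,\ell\}$;*

*c) $g_i=\hat g_i$ at $u+\Delta$, and also at $\ell-\Delta$ if $\lambda_i\ge\rho\Delta$;*

*d) $\hat g_i$ is constant on $(-\infty,\ell-\Delta]$, and so is $g_i$ if $\lambda_i<\rho\Delta$.*

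*Proof.* Integrating $g_i'$ gives
$$0\le g_i(t)-\lambda_it\le\tfrac\rho2\operatorname{dist}(t,[\ell,u])^2.$$
The second inequality is an equality for $t\ge\ell-\lambda_i/\rho$, and $g_i$ is constant to the left of that point. Since $\rho\Delta^2/2=\kappa$ and $g_i$ is nondecreasing, all four statements follow. ∎

For a set $S$ of rows, let $g_i^S:=\hat g_i$ if $i\in S$ and $g_i^S:=g_i$ otherwise. Define
$$H_S(v):=F(v)+\sum_{i\notin S}g_i(q_i(v)),\qquad R_S(v):=\sum_{i\in S}\hat g_i(q_i(v)),\qquad\Phi_S:=H_S+R_S.$$
The gradient of $H_S$ is Lipschitz with constant $M:=c+1+2\rho$. The function $R_S$ is known explicitly once the rows in $S$ have been read.

Call row $i$ *critical* at $v$ if $q_i(v)\ge u+\Delta$, or if both $\lambda_i\ge\rho\Delta$ and $q_i(v)\le\ell-\Delta$. The following procedure takes accelerated steps on $\Phi_S$ and cuts a step short when a new row becomes critical.

**Halving Procedure:**

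0) Set $W_0=2/\max\{1,\eta\}$ and $\tau=\min\{W_0,\sqrt{W_0/M}\}$. Set $v=z=v_0$, $W=W_0$ and $y=W_0\lambda$. Let $S$ be the set of rows critical at $v_0$, and read them.

1) Set $\bar v=(Wv+\tau z)/(W+\tau)$ and compute
$$z^+=\operatorname*{argmin}_{\xi\in Z}\Big\{\tau\big[\langle\nabla H_S(\bar v),\xi\rangle+R_S(\xi)\big]+\tfrac12\|\xi-z\|^2\Big\}.\tag{16}$$
For $i\notin S$, set $\nu_i=g_i'(q_i(\bar v))$. For $i\in S$, let $\nu_i\in\partial\hat g_i(q_i(z^+))$ be subgradients that satisfy the optimality condition of (16).

2) Define $v(\alpha)=(Wv+\alpha\tau z^+)/(W+\alpha\tau)$. Let $\alpha$ be the least number in $[0,1]$ for which a row outside $S$ is critical at $v(\alpha)$, or $\alpha=1$ if there is none. Set
$$v\leftarrow v(\alpha),\quad z\leftarrow z+\alpha(z^+-z),\quad y\leftarrow y+\alpha\tau\nu,\quad W\leftarrow W+\alpha\tau.$$

3) Read the rows outside $S$ that are critical at $v$, and add them to $S$. If $W<5W_0$, go to step 1. Otherwise return $(v,y/W)$.

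**end**

Since $q(v_0)\le u\mathbf 1$, the function $R_S$ is finite in a neighborhood of $v_0\in Z$. Hence (16) has a solution, the subdifferential sum and chain rules apply, and the required $\nu_i$ exist. All penalties are nondecreasing, so $\nu\ge0$.

**Proposition 9** *The Halving Procedure returns an $(\ell-\Delta,u+\Delta,\eta/2)$-pair after*
$$\mathcal O\Big(1+\sqrt c+\frac1{\Delta\sqrt N}+\min\{m,N\}\Big)$$
*oracle calls.*

*Proof.* Each execution of step 1 supplies a tangent line of slope $\nu_i$ for each row. It touches $g_i$ at $q_i(\bar v)$ if $i\notin S$, and it touches $\hat g_i$ at $q_i(z^+)$ if $i\in S$.

Let $l_i$ be the weighted average of the line $t\mapsto\lambda_it$, with weight $W_0$, and of the tangents produced so far, with their weights $\alpha\tau$. The slope of $l_i$ is $y_i/W$. Since $S$ only grows, Lemma 8(a) gives $l_i\le g_i^S$ at all times. Put
$$\Gamma(\xi):=F(\xi)+\sum_il_i(q_i(\xi)).$$

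*The invariant.* We claim that, initially and after every iteration,
$$W\Phi_S(v)+\tfrac12\|\xi-z\|^2\le W\Gamma(\xi)+W_0\eta+\tfrac12\|\xi-v_0\|^2\qquad\forall\xi\in Z.\tag{17}$$

A row critical at $v_0$ has $q_i(v_0)\le\ell-\Delta$ and $\lambda_i\Delta\ge2\kappa$, so $\hat g_i(q_i(v_0))\le\lambda_i\ell$. Together with Lemma 8(b) and Definition 3, this gives $\Phi_S(v_0)\le d(\lambda)+\eta\le\Gamma(\xi)+\eta$. Thus (17) holds initially.

Consider one iteration, and let $\mathcal L$ be the linearization of $H_S$ at $\bar v$. We have $v(1)-\bar v=\tau(z^+-z)/(W+\tau)$ and $M\tau^2\le W_0\le W+\tau$. The smoothness of $H_S$ and the convexity of $H_S$ and $R_S$ therefore yield
$$(W+\tau)\Phi_S(v(1))\le W\Phi_S(v)+\tau\big[\mathcal L(z^+)+R_S(z^+)\big]+\tfrac12\|z^+-z\|^2.$$

By the choice of $\nu$, the point $z^+$ still solves (16) when each $\hat g_i$ is replaced by its new tangent. The resulting objective is 1-strongly convex and has the same value at $z^+$. Let $\Gamma^+$ be defined like $\Gamma$, but from the new tangents alone. Since $F$ lies above its linearization at $\bar v$, we obtain
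$$(W+\tau)\Phi_S(v(1))+\tfrac12\|\xi-z^+\|^2\le W\Phi_S(v)+\tfrac12\|\xi-z\|^2+\tau\Gamma^+(\xi).$$

The function
$$\alpha\mapsto(W+\alpha\tau)\Phi_S(v(\alpha))+\tfrac12\|\xi-z-\alpha(z^+-z)\|^2$$
is convex, because its first term is the perspective of $\Phi_S$ along a line. Its increase from $0$ to $\alpha$ is therefore at most $\alpha\tau\Gamma^+(\xi)$. This is exactly the increase of $W\Gamma(\xi)$, so step 2 preserves (17).

No row outside $S$ is critical at the start of an iteration. By continuity, each row added in step 3 has its residual at one of the points covered by Lemma 8(c). Step 3 thus leaves $\Phi_S(v)$ unchanged, and the claim follows.

*The number of calls.* Lemma 8(a,b) and Definition 3 give
$$\Phi_S(v)\ge d(\lambda)+\kappa|S|,\qquad\Gamma(v_0)\le d(\lambda)+\eta+\Big(1-\frac{W_0}W\Big)\kappa|S|.\tag{18}$$
The factor $1-W_0/W$ appears because the initial lines $\lambda_it$ contribute no term $\kappa$. Substituting (18) into (17) with $\xi=v_0$ gives
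$$W_0\kappa|S|\le(W+W_0)\eta.$$
Since $W\le6W_0$, we conclude that $|S|\le\min\{m,7N\}$.

Every iteration with $\alpha<1$ enlarges $S$. The number of iterations with $\alpha=1$ is at most $\lceil4W_0/\tau\rceil\le5+4\sqrt{W_0M}$, and
$$W_0M\le2(c+1)+\frac8{N\Delta^2}.$$
Each iteration and each row read costs $\mathcal O(1)$ calls. This proves the stated count.

*The new gap.* At termination, let $\hat\xi$ minimize $\Gamma$ over $Z$, and put $G:=\Phi_S(v)-\Gamma(\hat\xi)$. Since $W\ge5W_0$, relation (17) gives
$$G\le\frac\eta5+\frac{\|\hat\xi-v_0\|^2}{10W_0}.$$
If $\eta\ge1$, then $W_0=2/\eta$ and $G\le3\eta/10$. If $\eta<1$, then $W_0=2$, and strong convexity together with (18) gives
$$\tfrac14\|\hat\xi-v_0\|^2\le\Gamma(v_0)-\Gamma(\hat\xi)\le G+\eta.$$
Hence $G\le\eta/5+(G+\eta)/5$. In both cases $G\le\eta/2$.

It remains to verify Definition 3 for $v$ and $\lambda^+:=y/W\ge0$. We have $q_i(v)\le u+\Delta$ for $i\in S$ because $\Phi_S(v)$ is finite, and for $i\notin S$ because these rows are not critical.

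Let $t_i:=\max\{q_i(v),\ell-\Delta\}$. If $t_i\ne q_i(v)$, then either $i\in S$ or $\lambda_i<\rho\Delta$. Lemma 8(d) therefore shows that $g_i^S(t_i)=g_i^S(q_i(v))$ for every $i$. It follows that
$$F(v)+\sum_il_i(t_i)\le\Phi_S(v)\le\Gamma(\hat\xi)+\frac\eta2=d(\lambda^+)+\sum_il_i(0)+\frac\eta2.$$
Since $l_i(t_i)-l_i(0)=\lambda_i^+t_i$, this is the required inequality. ∎

### 5.3 Computing a primal-dual solution

Define
$$\eta_0:=c+\Omega+1,\qquad\bar\eta:=\frac{\delta^2}{128(c+1)},\qquad J:=\Big\lceil\log\frac{\eta_0}{\bar\eta}\Big\rceil.$$
Then $J=\mathcal O(\log(a+b+c+m))$.

**Theorem 10** *Suppose that Assumption 1 holds and $a\ge1$. Then a deterministic method finds an $(\epsilon_p,\epsilon_d)$-primal-dual solution of (1) in*
$$\mathcal O\Big(J(1+\sqrt c)+\min\{Jm,\ J^{5/3}(ma^2)^{1/3}\}\Big)\tag{19}$$
*oracle calls. The solution violates each constraint by at most $\epsilon_p/\sqrt m$.*

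*Proof.* By the choice of $x_0$, the point $(x_0,1)$ and the multiplier $0$ form a $(2\delta,2\delta,\eta_0)$-pair. Apply the Halving Procedure $J$ times with $\Delta=\delta/J$. Use $N=\Delta^{-2/3}$ if $\Delta^{-2/3}\le m$, and $N=\Delta^{-2}$ otherwise. By Proposition 9, each application costs
$$\mathcal O\big(1+\sqrt c+\min\{m,\Delta^{-2/3}\}\big)$$
calls. Since $\Delta^{-2/3}=(4J)^{2/3}(ma^2)^{1/3}$, the total is (19).

The result is a $(\delta,3\delta,\bar\eta)$-pair $(v,\lambda)$, with $v=(x,s)$. It satisfies
$$F(v)\le d(\lambda)+\bar\eta\le F(x^*,0)+\bar\eta\le f^*+1.$$
By (14), this implies $s\le(b+1)/\Omega=\delta/2$.

The Lagrangian is separable in $x$ and $s$. Hence (15) shows that $x$ minimizes
$$\psi(\xi):=f(\xi)+\tfrac14\|\xi-x_0\|^2+\langle\lambda,r(\xi)\rangle$$
over $X$ to within $\bar\eta$. Let $\tilde x$ be the projection of $x-\nabla\psi(x)/(c+1)$ onto $X$. This step decreases $\psi$ by at least $(c+1)\|\tilde x-x\|^2/2$. Combining this with the optimality condition of the projection and the Lipschitz continuity of $\nabla\psi$, we obtain
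$$\|\tilde x-x\|\le\frac\delta{8(c+1)},\qquad\nabla\psi(\tilde x)\in-\mathcal N_X(\tilde x)+\mathcal B(\delta/4).\tag{20}$$

Define $\tilde\lambda_i:=0$ if $r_i(\tilde x)<0$, and $\tilde\lambda_i:=\lambda_i$ otherwise. Computing $(\tilde x,\tilde\lambda)$ takes $\mathcal O(1)$ further calls, and the equation in (4) holds by construction. For every $i$,
$$r_i(\tilde x)\le q_i(v)+s+\delta/8\le4\delta=\epsilon_p/\sqrt m,$$
which gives the inequality in (4).

Finally, if $r_i(\tilde x)<0$, then $q_i(v)\le r_i(x)\le\delta/8$. By (15), the discarded multipliers sum to at most $8\bar\eta/(7\delta)\le1/4$. Hence $\|A^T(\tilde\lambda-\lambda)\|\le1/4$. The perturbation contributes $\|\tilde x-x_0\|/2\le1/2$ to $\nabla\psi(\tilde x)$. Together with (20), these bounds prove (5). ∎

**Proof of Theorem 1.** The lower bound is Corollary 7. If the minimum in (3) equals $a+\sqrt{ab}$, the upper bound follows from Proposition 2. Otherwise $m\le(a+\sqrt{ab})^3$, so $J=\mathcal O(\log(a+b+c))$, and the upper bound follows from Theorem 10. ∎

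We close by comparing the three terms in (3). Suppose that $f$ is linear and $b\ge a\ge12$. Up to the factor in Theorem 1, the deterministic complexity is as follows.

| Number of constraints | Complexity | Attained by |
|---|---|---|
| $m\le a$ | $m$ | reading all of $A$ |
| $a\le m\le b^{3/2}a^{-1/2}$ | $(ma^2)^{1/3}$ | Theorem 10 |
| $m\ge b^{3/2}a^{-1/2}$ | $\sqrt{ab}$ | the penalty method of [6] |

In the middle range, the multiplier norm and the stationarity tolerance affect the complexity only through logarithms. In the last range, the bound of [6] cannot be improved by more than a logarithmic factor, even for weak solutions.

We have not determined the exact logarithmic factor. Also, Lemma 4 chooses the instance in response to the queries, so our lower bound does not cover randomized methods.

## Appendix

**Proof of Lemma 3.** We apply the upper barrier argument of [1] online. By extending orthonormal bases as the spaces $V_j$ grow, we identify them isometrically with nested subspaces of $\mathbf R^{3k}$. In round $j$, let $p_{j,i}$ be the projection of $e_i$ onto $V_j$. In these coordinates,
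$$\sum_{i=1}^np_{j,i}p_{j,i}^T\preceq I.$$

Write $p_j:=p_{j,i_j}$ and $G_j:=\sum_{l\le j}p_lp_l^T$, a matrix of order $3k$. Put $\sigma:=4/n$ and $t_j:=(3k+j)\sigma$. We choose the indices so that
$$G_j\prec t_jI,\qquad\operatorname{tr}(t_jI-G_j)^{-1}\le1/\sigma.\tag{21}$$
This holds for $j=0$. Assume that it holds for $j-1$, and define
$$R_0:=(t_{j-1}I-G_{j-1})^{-1},\qquad R:=(t_jI-G_{j-1})^{-1},\qquad K:=R+\frac{R^2}{\sigma\operatorname{tr}R^2}.$$
Then
$$\operatorname{tr}R_0-\operatorname{tr}R=\sigma\operatorname{tr}(R_0R)\ge\sigma\operatorname{tr}R^2,\qquad\sum_ip_{j,i}^TKp_{j,i}\le\operatorname{tr}K\le\frac2\sigma=\frac n2.$$

More than $n/2$ indices are unused, so we can choose an unused $i_j$ with $p_j^TKp_j<1$. In particular $p_j^TRp_j<1$, which implies $G_j\prec t_jI$. The Sherman–Morrison formula then gives
$$\operatorname{tr}(t_jI-G_j)^{-1}=\operatorname{tr}R+\frac{p_j^TR^2p_j}{1-p_j^TRp_j}\le\operatorname{tr}R+\sigma\operatorname{tr}R^2\le\operatorname{tr}R_0.$$
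This proves (21).

Since $\|p_j\|^2\le t_k=16k/n<1$, we may regard $p_j$ again as a vector of $\mathbf R^n$ and reply with
$$u_j:=\frac{e_{i_j}-p_j}{\sqrt{1-\|p_j\|^2}}.$$
This is a unit vector orthogonal to $V_j$, and hence to all earlier replies. Finally,
$$E-U=U\operatorname{diag}\Big(\sqrt{1-\|p_j\|^2}-1\Big)+[p_1,\dots,p_k].$$
By (21), the norm of the right-hand side is at most $t_k+\sqrt{t_k}\le8\sqrt{k/n}$. ∎
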